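# ON EXPONENTIALLY ACCURATE SYMMETRIC DUALITY FOR NONCONVEX ANALYTIC MULTIOBJECTIVE PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a program with a fixed number $k\ge2$ of objectives whose set of objective values is compact and subanalytic. No convexity or constraint qualification is assumed. For every $\varepsilon\in(0,1/2)$ we obtain a pair of symmetric dual fractional programs with bilinear numerators, positive bilinear denominators and $O(\log^{2k-2}(1/\varepsilon))$ variables. On a prescribed cube of objective space, the two programs have the same efficient values, and these reproduce the boundary of the original upper image to within $\varepsilon$. The implied constant depends on the program and the cube and is not effective. For the underlying approximation by matrix games, the exponent must grow linearly in $k$. The main tool is a transposition theorem for subanalytic inequalities with separated variables.

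## 1. Introduction

Symmetric duality goes back to Dorn [9] and to Dantzig, Eisenberg and Cottle [8]. Chandra, Craven and Mond [5] carried it over to ratios, and Yang, Wang and Deng [21] treated several ratios containing support functions. Ojha [16] added second-order terms to the latter model. Such terms are traditionally introduced in the hope of tighter bounds. All these theories assume some form of convexity, and Ojha's strong duality theorem also needs definiteness and linear independence conditions. This leaves a basic question: how tight a bound can a symmetric pair of given size provide for a program that satisfies none of these hypotheses?

We show that for analytic programs the error can be made exponentially small in a power of the size, already with bilinear data. If the set of values of a program with $k$ objectives is compact and subanalytic, a pair with $N$ variables reproduces the boundary of its upper image, on a fixed cube, with error
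$$O\big(\exp(-cN^{1/(2k-2)})\big)$$
(Theorems 4.2 and 5.2). Only the constants depend on the number of decision variables and on the singularities. The efficient set may be disconnected, and trade-offs may be unbounded.

For comparison, a list of points, as in Papadimitriou and Yannakakis [17], needs order $\varepsilon^{-(k-1)}$ entries in general. Magron, Henrion and Lasserre [13] gave convergent semidefinite approximations for polynomial problems with two objectives. Ben-Tal and Nemirovski [1] obtained size $O(\log(1/\varepsilon))$ for second-order cones of fixed dimension, but their linear programs describe only convex sets. Values of affinely parametrized matrix games are known to be dense among continuous functions [14]. That gives neither a rate nor the nonnegative denominators on which weak duality depends. For $k=2$ our rate has the form of Newman's rate for rational approximation of $|x|$ [15].

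Several ingredients are borrowed. The link between fractional duality and games is classical [6, 7]. The passage from a nonnegative factorization to a small program follows Yannakakis [22]. Coverings by polylogarithmically many analytic charts appear in Yomdin [23] and Binyamini and Novikov [3]. The main new step is Theorem 3.3, which supplies nonnegative analytic multipliers for every *pair* of suitable charts, however degenerate the frontier is.

## 2. Notations and preliminaries

Inequalities between vectors or matrices are componentwise. We write $e$ for the vector of ones, $J$ for the matrix of ones and $\Delta_N$ for the probability simplex in $\mathbb R^N$. Distances in $\mathbb R^k$ use the maximum norm, and
$$\operatorname{val}M=\min_{x\in\Delta_N}\max_{y\in\Delta_N}y^TMx.$$
"Subanalytic" means globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{\rm an}$. Consider
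$$\text{(P)}\qquad \text{Minimize } F(z)=(F_1(z),\dots,F_k(z))\quad\text{subject to } z\in Z,$$
where $k\ge2$ and $F(Z)$ is nonempty, compact and subanalytic. Its *upper image* is $F(Z)+\mathbb R^k_+$. Efficiency, weak efficiency and Geoffrion proper efficiency have their usual meanings.

**Definition 2.1.** A *level function* is a nonincreasing function $\varphi:\mathbb R^k\to\mathbb R$ with $\varphi(l+re)=\varphi(l)-r$ for all real $r$.

Level functions are 1-Lipschitz. One example is the subanalytic function
$$\varphi_F(l)=\min_{z\in Z}\max_i\,(F_i(z)-l_i).$$
Its zero set is the boundary of the upper image, and $z$ is weakly efficient exactly when $\varphi_F(F(z))=0$. Another example is $\operatorname{val}(A-\sum l_iB_i)$, where $B_i\ge0$ and $\sum B_i=J$.

Let $\mathbb M$ be a sufficiently saturated and strongly homogeneous elementary extension of $\mathbb R_{\rm an}$. The letter $K$ denotes a small elementary substructure, so $\mathbb R\subset K$. The definable closure $K\langle c\rangle$ is again such a substructure. We write $t'\equiv_Kt$ for equality of types over $K$. An element is *finite* if it is bounded by an integer, and st denotes the standard part. A real analytic germ at $m\in\mathbb R^r$ can be evaluated at every point with standard part $m$.

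We use the following known results.

**(A) Preparation** [12, 18]. For a subanalytic function $b(w,x)$, with $x$ scalar, there is a finite partition into subanalytic cells. Each cell is a graph over its base or a band $\alpha(w)<x<\beta(w)$, possibly with infinite ends. On each band, $b=0$ or
$$b=a(w)\,|x-\theta(w)|^{r}\,U(\phi_1,\dots,\phi_m),\qquad \phi_j=c_j(w)\,|x-\theta(w)|^{r_j}.$$
Here $a,c_j,\theta$ are subanalytic, $x\neq\theta(w)$, the exponents are rational, and $\phi$ is bounded. The function $U$ is analytic and nonzero near the closure of the range of $\phi$. Treating parameters as variables gives the same statement over every $K$.

**(B) Best approximations** [10, §§2–3]. Every $K$ has an elementary extension $\hat K$ that is a Hahn field $\mathbb R((\Gamma))$. By spherical completeness, every $q\in\mathbb M\setminus\hat K$ has a *best approximation* $c\in\hat K$. This means that $(q-c)/(q-c')$ is finite for all $c'\in\hat K$.

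**(C) Heirs** [19, Ch. 11]. Given $K\prec\hat K$, any tuple has a conjugate over $K$ with the following property. Whenever it satisfies a formula over $K$ with additional parameters from $\hat K$, it satisfies that formula with suitable parameters from $K$.

**(D) Resolution** [2, Theorem 0.1 and Corollary 4.9]. A compact subanalytic set of dimension $d$ is an analytic image of a compact analytic manifold of dimension $d$. An analytic function that vanishes identically on no component of such a manifold becomes locally a product of powers of the coordinates and a unit, after composition with a surjective analytic map from another such manifold.

**(E) Sign patterns** [20]. A family of $m$ real polynomials of degree at most $D\ge1$ in $\nu$ variables has at most $(CDm)^\nu$ sign patterns, where $C$ is absolute.

**Definition 2.2.** Fix $K$ and tuples $s,t$ from $\mathbb M$. A *monomial* is a function $\mu(s',t')=a(s')b(t')$ with $a,b$ positive and $K$-definable. A *patch* at $(s,t)$ is a set
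$$\{(s',t')\in X\times Y:\ |\mu_j(s',t')-m_j|<\eta,\ j=1,\dots,r\}.$$
Here $X\ni s$ and $Y\ni t$ are $K$-definable, $\eta>0$ is real, and the monomials $\mu_j$ are finite at $(s,t)$ with standard parts $m_j$. The *monad* $\mathcal N_K(s,t)$ is the intersection of all patches.

The monad consists of the pairs with $s'\equiv_Ks$ and $t'\equiv_Kt$ at which every monomial has the same standard part in $[0,\infty]$ as at $(s,t)$. Thus all its points have the same monad. By saturation, a definable set containing the monad contains a patch, and a definable set meeting every patch meets the monad.

**Definition 2.3.** A function on the monad is *regular* if it has the form $G=g(\mu_1,\dots,\mu_r)$, where the $\mu_j$ are finite monomials and $g$ is a real analytic germ at their standard parts. The constant $\operatorname{st}G$ is denoted by $\chi(G)$. A *positive kernel* is a function $\mu G$, with $\mu$ any monomial, $G$ regular and $\chi(G)>0$.

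Finite $K$-definable functions of $s'$ alone or of $t'$ alone are regular, as one sees by adding a large integer. Finite positive kernels are regular. Positive kernels are closed under products and quotients. They are also closed under sums: factor out the larger monomial.

## 3. Separated multipliers

The first lemma rescales one function of $t$ while keeping finitely many others under analytic control.

**Lemma 3.1.** *Let $y,b_1,\dots,b_r$ be $K$-definable functions that are nonzero at $t$, and let $Y\ni t$ be $K$-definable. Suppose that $y(t)\notin K$ and that $0$ is a best approximation of $y(t)$ in $K$. Then there is a $K$-definable map $\Phi$ such that, whenever $t'\equiv_Kt$ and $\operatorname{st}\omega=1$,*
$$\Phi(t',1)=t',\qquad \Phi(t',\omega)\in Y,\qquad y(\Phi(t',\omega))=\omega\,y(t'),$$
$$b_j(\Phi(t',\omega))=b_j(t')\,g_j(\psi(t'),\omega).\tag{1}$$
*Here $\psi$ is a tuple of $K$-definable functions finite at $t$, and $g_j$ is a real analytic germ with $g_j(\cdot,1)=1$.*

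**Proof.** It suffices to treat $t'=t$. Indeed, by overspill the assertions then hold for $|\omega-1|<\eta$ with some real $\eta>0$, and this is a first-order property of $t$ over $K$.

Replacing $t$ by $(y(t),t)$ and $Y$ by the graph of $y$ over $Y$, we may assume that $y$ is the first coordinate. We use induction on the length of $t=(w,x)$. Call a function *good* if it satisfies an identity of the form (1).

If $x=\xi(w)$ for a $K$-definable $\xi$, then $w$ is nonempty. Apply the induction hypothesis to $w$, the set $\{w':(w',\xi(w'))\in Y\}$ and the functions $b_j(\cdot,\xi(\cdot))$, and lift the resulting map by $\xi$.

Otherwise, apply (A) to each $b_j$, and take a cell of $Y$ containing $t$. All these cells containing $t$ are bands. List their finite endpoints and the centres $\theta$ as $\xi_1,\dots,\xi_m$. We arrange that each $x-\xi_i(w)$ is good.

If $w$ is empty, put $\Phi(x,\omega)=\omega x$. Then
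$$\frac{\omega x-\xi_i}{x-\xi_i}=1+\frac{x}{x-\xi_i}(\omega-1),$$
and the coefficient is finite by hypothesis.

If $w$ is nonempty, choose $\xi$ in the list with $|x-\xi(w)|$ minimal. Apply the induction hypothesis to $w$, the intersection of the bases, the coefficients $a,c_j$ from (A), and the differences $\xi-\xi_i$. If one of these functions vanishes at $w$, add its vanishing to the definition of the base instead. Let $w_\omega$ be the resulting map, and put
$$\Phi(t,\omega)=(w_\omega,x_\omega),\qquad x_\omega=x-\xi(w)+\xi(w_\omega).$$
Writing $(\xi-\xi_i)(w_\omega)=(\xi-\xi_i)(w)\,g$, we get
$$\frac{x_\omega-\xi_i(w_\omega)}{x-\xi_i(w)}=1+\frac{(\xi-\xi_i)(w)}{x-\xi_i(w)}\,(g-1).$$
By the choice of $\xi$, the fraction on the right has absolute value at most $2$. So $x-\xi_i$ is good.

In both cases these differences keep their signs, so $\Phi$ stays in all the bands. Products and rational powers of absolute values of good functions are good. Hence each $\phi_j$ in (A) is good or zero. Since $\phi$ is finite and $U(\operatorname{st}\phi)\ne0$, the function $U(\phi)$ is good too, once $\phi$ is included in $\psi$. Therefore every $b_j$ is good. ∎

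**Lemma 3.2.** *Let $\mathcal N=\mathcal N_K(s,t)$, and let $p(s')$ and $q(t')$ be $K$-definable. Suppose that $c\in K$ is a best approximation of $q(t)\notin K$, and that $\omega=(p-c)/(q-c)$ has standard part $1$ at $(s,t)$. Put*
$$\delta=\frac{q-p}{|q-c|}=\pm(1-\omega).$$
*Then $\delta$ is regular, $\chi(\delta)=0$, and the following hold.*

*(a) $\delta$ vanishes at some point of $\mathcal N$.*

*(b) If finitely many $K$-definable inequalities $p_i(s')<q_i(t')$ hold at a point of $\mathcal N$ where $\delta=0$, then they hold at a point of $\mathcal N$ where $\delta>0$.*

*(c) A regular function vanishing on $\mathcal N\cap\{\delta=0\}$ is $\delta$ times a regular function.*

**Proof.** The first assertions hold because $\omega$ agrees with a monomial on $\mathcal N$.

Given a patch $W$, apply Lemma 3.1 with $y=q-c$ and with the set $Y$ and the factors $b_j$ defining $W$. By (1), $(s',\Phi(t',\omega'))\in W$ whenever $(s',t')\in\mathcal N$ and $\operatorname{st}\omega'=1$. For $\omega'=\omega(s',t')$ this point satisfies $\delta=0$. Saturation gives (a).

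For (b), include the $q_i$ among the $b_j$, or add $q_i=0$ to $Y$ if $q_i(t)=0$. By (1) they vary continuously with $\omega'$. Starting at the given point, a sufficiently small change of $\omega'$ from $1$, in the appropriate direction, increases $q$ and preserves the other inequalities. This gives a point in every patch, and saturation applies again.

For (c), let the function be $G=g(\mu_1,\dots,\mu_r)$. It vanishes on $W\cap\{\delta=0\}$ for some patch $W$, which we may take to involve all the $\mu_j$. By (1), at every point of $\mathcal N$,
$$0=G\big(s',\Phi(t',\omega)\big)=g\big(\mu_1g_1(\psi,\omega),\dots,\mu_rg_r(\psi,\omega)\big).$$
The right side is an analytic germ in $(\mu,\psi,\omega)$ that reduces to $g(\mu)$ at $\omega=1$. It therefore equals $G+(\omega-1)G'$ with $G'$ regular. ∎

**Theorem 3.3. (Transposition)** *Let $p_i(s')$ and $q_i(t')$, $1\le i\le k$, be $K$-definable. Suppose that no point of $\mathcal N_K(s,t)$ satisfies all the inequalities $p_i<q_i$. Then there are $H_0,\dots,H_k$, each zero or a positive kernel and not all zero, such that*
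$$H_0+\sum_{i=1}^kH_i\,(q_i-p_i)=0\quad\text{on }\mathcal N_K(s,t).\tag{2}$$

**Proof.** We use induction on $k\ge 0$, simultaneously for all $K,s,t$. For $k=0$ the hypothesis cannot hold.

*Step 1: enlarging $K$.* Choose $\hat K$ by (B), and replace $(s,t)$ by a conjugate as in (C). The monad over $\hat K$ lies in the monad over $K$, so the hypothesis persists.

Suppose (2) is proved over $\hat K$. It then holds on a patch given by $X$, $Y$ and $|\mu_j-m_j|<2\eta$, where all the germs involved are analytic and positive on the box of radius $3\eta$ about $m$. Consider the assertion that this is so, that $(s,t)\in X\times Y$, and that $|\mu_j(s,t)-m_j|<\eta$. It is a formula in $(s,t)$ with parameters in $\hat K$. By (C), the parameters can be taken in $K$, which gives (2) over $K$. We may therefore assume $K=\hat K$. Write $\mathcal N$ for the monad.

*Step 2: inequalities of constant sign.* Let $c_i=q_i(t)$ if this lies in $K$, and otherwise let $c_i$ be a best approximation of $q_i(t)$. On $\mathcal N$, each of $p_i-c_i$ and $q_i-c_i$ is zero or plus or minus a monomial.

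Unless both are nonzero and their ratio has standard part $1$, the difference $q_i-p_i$ is zero or plus or minus a positive kernel. If it is zero or negative, (2) is immediate. If it is positive, we omit that inequality and use induction. So we may assume that Lemma 3.2 applies to every
$$\delta_i=(q_i-p_i)/|q_i-c_i|.$$

*Step 3: one relation for each index.* Fix $j$. By Lemma 3.2(a), choose $(s^*,t^*)\in\mathcal N$ with $p_j(s^*)=q_j(t^*)=\kappa$, and put $K'=K\langle\kappa\rangle$. The monad $\mathcal N'=\mathcal N_{K'}(s^*,t^*)$ lies in $\mathcal N\cap\{\delta_j=0\}$. By Lemma 3.2(b), it contains no solution of the other $k-1$ inequalities. Induction gives a relation (2) on $\mathcal N'$ without the index $j$.

In the monomials of this relation, replace $\kappa$ by $p_j(s')$ in functions of $s'$, and by $q_j(t')$ in functions of $t'$. The multipliers become zero or positive kernels over $K$, and they are unchanged on $\mathcal N'$.

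The relation now holds on all of $\mathcal N\cap\{\delta_j=0\}$. Indeed, an automorphism over $K$ takes any point of that set to one with $p_j=q_j=\kappa$. The same substitution for $\kappa$, applied to formulas and monomials over $K'$, shows that this new point belongs to $\mathcal N'$.

Write the relation in terms of the $\delta_i$ and divide by the sum of its multipliers, which makes them regular. Lemma 3.2(c) gives a regular $G_j$ such that, on $\mathcal N$,
$$H_{j0}+\sum_{i\ne j}H_{ji}\delta_i+G_j\delta_j=0,\qquad H_{j0}+\sum_{i\ne j}H_{ji}=1.\tag{3}$$
Here $i$ runs through $\{1,\dots,k\}\setminus\{j\}$, and each $H_{j0},H_{ji}$ is zero or a positive kernel. Applying $\chi$ gives $\chi(H_{j0})=0$.

*Step 4: combining the relations.* If some $\chi(G_j)>0$, then (3) is the required identity.

If some $\chi(G_j)<0$, then (3) shows that $\delta_j>0$ wherever all the other $\delta_i$ are positive. The other $k-1$ inequalities thus have no solution in $\mathcal N$, and induction applies.

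Suppose finally that $\chi(G_j)=0$ for all $j$. The $k\times k$ matrix with entries $\chi(H_{ji})$ and zero diagonal is stochastic. Let $\pi$ be a stationary probability vector, and add the relations (3) with weights $\pi_j$. The coefficient of $\delta_i$ is
$$\sum_{j\ne i}\pi_jH_{ji}+\pi_iG_i.$$
If $\pi_i>0$, this regular function has standard part $\pi_i$, so it is a positive kernel. If $\pi_i=0$, it is a sum of positive kernels or is zero. The latter also holds for the term $\sum_j\pi_jH_{j0}$. This proves (2). ∎

## 4. Approximation by matrix games

Put $d=k-1$ and $\mathbb D=\{u\in\mathbb C:|u|\le2\}$. Constants denoted by $C$ may change from line to line and do not depend on $\varepsilon\in(0,1/2)$.

**Lemma 4.1.** *Let $\Sigma\subset\mathbb R^k$ be subanalytic and homeomorphic to $[0,1]^d$. Let $a_1,\dots,a_r$ be positive subanalytic functions on $\Sigma$, and let $\tau>0$. For every $\varepsilon$ there are at most $C\log^d(1/\varepsilon)$ maps $\sigma:[0,1]^d\to\Sigma$ whose images together are $\varepsilon$-dense in $\Sigma$. Each $\sigma$ and each $a_j\circ\sigma$ extends holomorphically to a neighbourhood of $\mathbb D^d$, and on $\mathbb D^d$*
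$$|\sigma|\le C,\qquad \left|\frac{a_j\circ\sigma}{a_j(\sigma(0))}-1\right|\le\tau.$$

**Proof.** The $a_j$ are continuous outside a nonempty, closed, nowhere dense subanalytic subset of $\Sigma$. Let $\rho$ be the distance to this subset, and put $\hat a_j=a_j/(1+a_j)$.

Apply (D) to the closure of the graph of $(\rho,\hat a_1,\dots,\hat a_r)$ over $\{\rho>0\}$. Discard the components of the manifold on which $\rho$ vanishes identically. The remaining image is closed and contains the graph, so it is unchanged. Apply (D) again to $\rho\prod\hat a_j(1-\hat a_j)$.

We obtain finitely many analytic maps from $[-1,1]^d$ whose images cover $\Sigma$. Where all coordinates $z_i$ are nonzero, $\rho$ is positive, and each $a_j$ pulls back to a Laurent monomial in $z$ times an analytic unit. The maps and the units extend to a fixed complex neighbourhood of the cube.

For a small fixed $\tau'>0$, substitute
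$$z_i=\pm(1-\tau')^{\nu_i}(1-\tau'u_i),\qquad 0\le\nu_i\le C\log(1/\varepsilon),\quad \nu_i\in\mathbb Z.$$
For $u\in\mathbb D^d$, the Laurent monomials and the units vary by factors $1+O(\tau')$, uniformly in $\nu$. For $u\in[0,1]^d$, the resulting boxes cover all $z$ with $\min|z_i|\ge\varepsilon/C$. The maps to $\Sigma$ are Lipschitz, so their images are $\varepsilon$-dense. ∎

**Theorem 4.2. (Approximation)** *Let $\varphi$ be a subanalytic level function on $\mathbb R^k$, and let $\Omega=[-R,R]^k$ with $R>0$. There is $C=C(\varphi,R)$ such that, for every $\varepsilon\in(0,1/2)$, there are $N\times N$ matrices $A,B_1,\dots,B_k$ with*
$$N\le C\log^{2k-2}(1/\varepsilon),\qquad B_i>0,\qquad \sum_iB_i=J,$$
$$\Big|\operatorname{val}\Big(A-\sum_il_iB_i\Big)-\varphi(l)\Big|\le\varepsilon\quad\text{for all }l\in\Omega.\tag{4}$$

**Proof.** Put
$$\Sigma=\{w+\varphi(w)e:\ w_k=0,\ |w_i|\le2R\}.$$
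Since $\varphi=0$ on $\Sigma$, no two of its points satisfy $s<t$. Also $l+\varphi(l)e\in\Sigma$ for every $l\in\Omega$. For any level function $V$,
$$V(l)-\varphi(l)=V(l+\varphi(l)e).$$
It therefore suffices to make the value of the game small on $\Sigma$.

*Step 1: finitely many identities.* Apply Theorem 3.3, with $K=\mathbb R$, to the inequalities $s_i<t_i$ at each point of $\Sigma(\mathbb M)^2$. Some $H_i$ with $i\ge1$ is nonzero, so we can normalize the identity to
$$\sum_{i=1}^kH_i\,(s_i-t_i)=H_0,\qquad \sum_{i=1}^kH_i=1.\tag{5}$$
As $\Sigma$ is bounded, all multipliers are finite. Each nonzero one thus has the form $\mu_jg(\mu_1,\dots,\mu_r)$, with finite monomials and $g(m)>0$.

Choose a patch $X\times Y\cap\{|\mu_j-m_j|<3\eta\ \forall j\}$ on which (5) holds. Take $\eta$ so small that each $g$ is holomorphic on the complex polydisc of radius $3\eta$ about $m$, with $g/g(m)$ within $4^{-d-2}$ of $1$ there. By saturation, finitely many of the smaller patches, with $\eta$ in place of $3\eta$, cover $\Sigma\times\Sigma$.

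*Step 2: pairs of charts.* Apply Lemma 4.1 to the factors of all the monomials in this finite cover, and to the functions $1+\mathbf 1_X$ and $1+\mathbf 1_Y$. Take $\tau$ small, depending only on the cover. Each chart then lies inside or outside each $X$ and each $Y$.

For two charts $\sigma,\sigma'$, choose a smaller patch containing $(\sigma(0),\sigma'(0))$. On $\mathbb D^{2d}$, its monomials, evaluated at $(\sigma(u),\sigma'(v))$, vary by less than $\eta$ and by a factor within $4^{-d-2}$ of $1$. So its multipliers become holomorphic functions $H_i(u,v)$ on $\mathbb D^{2d}$. They satisfy (5) with $s=\sigma(u)$ and $t=\sigma'(v)$, and
$$|H_i(u,v)-H_i(0,0)|\le4^{-d}H_i(0,0),\qquad 0\le i\le k.\tag{6}$$
By (5) and (6), they are bounded by a constant independent of the charts.

*Step 3: the matrices.* Let $T$ truncate a Taylor series to degree at most $n$ in each variable. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. Cauchy's estimates give
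$$\|G-TG\|_1\le C2^{-n}\quad\text{for } G=H_i,\ \sigma_i(u)H_i,\ \sigma'_i(v)H_i.\tag{7}$$
By (6), they also show that the constant coefficient of $H_i$ is at least the sum of the absolute values of its other coefficients.

Let $\beta(u)$ be the vector of tensor Bernstein polynomials
$$\beta_\alpha(u)=\prod_{j=1}^d\binom n{\alpha_j}u_j^{\alpha_j}(1-u_j)^{n-\alpha_j},\qquad\alpha\in\{0,\dots,n\}^d.$$
It is a probability vector for $u\in[0,1]^d$. The coefficient of $\beta_\alpha$ in the power $u^\gamma$ is $\prod_j\binom{\alpha_j}{\gamma_j}/\binom n{\gamma_j}\in[0,1]$. Hence the Bernstein coefficients of a polynomial are bounded in absolute value by its norm $\|\cdot\|_1$.

Define a matrix $[G]$ by $TG=\beta(v)^T[G]\beta(u)$. The preceding observations give $[H_i]\ge0$ for $0\le i\le k$, and $[1]=J$.

Index rows by pairs $(\sigma',\alpha')$ and columns by pairs $(\sigma,\alpha)$. Define the $(\sigma',\sigma)$ blocks by
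$$B_i=[H_i],\qquad A=\Big[\sum_{i=1}^k\sigma_i(u)H_i\Big]=[H_0]+\Big[\sum_{i=1}^k\sigma'_i(v)H_i\Big].\tag{8}$$
The last equality is (5). Then $B_i\ge0$ and $\sum B_i=J$, so $V(l)=\operatorname{val}(A-\sum l_iB_i)$ is a level function.

*Step 4: the error.* Let $l=\sigma(u)$. Let $x$ equal $\beta(u)$ on the columns of $\sigma$ and zero elsewhere. On the rows of any $\sigma'$, the vector $(A-\sum l_iB_i)x$ lists the Bernstein coefficients of the polynomial
$$v\longmapsto T\Big(\sum_i\sigma_iH_i\Big)(u,v)-\sum_i\sigma_i(u)\,(TH_i)(u,v).$$
By (7), its norm $\|\cdot\|_1$ is at most $C2^{-n}$. Thus $V(l)\le C2^{-n}$.

Now let $l=\sigma'(v)$, and let $y$ equal $\beta(v)$ on the rows of $\sigma'$ and zero elsewhere. Use the second expression for $A$ in (8). Since $[H_0]\ge0$, the same estimate gives $y^T(A-\sum l_iB_i)\ge-C2^{-n}e^T$. Thus $V(l)\ge-C2^{-n}$.

Every chart serves in both roles and $V$ is 1-Lipschitz, so $|V|\le C2^{-n}+\varepsilon$ on $\Sigma$. Take $n=\lceil\log_2(1/\varepsilon)\rceil$. The error is at most $C\varepsilon$, and
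$$N\le C\log^d(1/\varepsilon)\,(n+1)^d\le C\log^{2d}(1/\varepsilon).$$
Finally, replace $B_i$ by $(1-\varepsilon)B_i+\varepsilon J/k$. This makes it positive and changes the value on $\Omega$ by at most $2R\varepsilon$. Rescaling $\varepsilon$ completes the proof. ∎

The next result uses an entropy argument in the manner of Kolmogorov and Tikhomirov [11].

**Theorem 4.3. (Lower Bound)** *Let $k\ge2$ and $\Omega=[-k-1,k+1]^k$. There are an analytic map $F:[0,1]^{k-1}\to\Omega$ and $c>0$ with the following property. For all small $\varepsilon$, any $N\times N$ matrices satisfying (4) with $\varphi=\varphi_F$ obey*
$$N^2\big(N+\log(1/\varepsilon)\big)\ge c\log^k(1/\varepsilon).$$
*In particular, $N\ge c'\log^{k/3}(1/\varepsilon)$ for some $c'>0$ when $k\ge3$.*

**Proof.** Let $\zeta_\gamma$, $\gamma\in\mathbb N^d$, be independent and uniform on $[-1,1]$. Put $F_\zeta(w)=(w,h_\zeta(w))$, where
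$$h_\zeta(w)=-\sum_jw_j+\sum_\gamma\zeta_\gamma\,\eta^{|\gamma|+1}w^\gamma.$$
Fix $\eta>0$ so small that, on $[0,1]^d$, we have $|h_\zeta|\le k$ and all its partial derivatives lie in $[-2,0]$. Let $\varepsilon=\exp(-m)$ with $m$ a large integer.

To a family of matrices associate its *pattern*, the set of $l\in\varepsilon\mathbb Z^k\cap\Omega$ at which the value is nonpositive. The condition $\operatorname{val}M\le0$ says that the cone $\{x\ge0:Mx\le0\}$ has an extreme ray. By Cramer's rule, this depends only on the signs of the at most $4^N$ minors of $M$. There are $(k+1)N^2$ matrix entries, so (E) bounds the number of patterns by $\exp(CN^2(N+m))$.

Suppose that $\zeta$ and $\zeta'$ admit approximations (4) with the same pattern. Given $w$, choose a grid point $l$ with
$$F_\zeta(w)+2\varepsilon e\le l\le F_\zeta(w)+3\varepsilon e.$$
This point belongs to the pattern, so $\varphi_{F_{\zeta'}}(l)\le\varepsilon$. Hence $F_{\zeta'}(w')\le F_\zeta(w)+4\varepsilon e$ for some $w'$. The derivative bounds give $h_{\zeta'}(w)\le h_\zeta(w)+(8d+4)\varepsilon$. By symmetry, each pattern confines $h_\zeta$ to a uniform ball of radius $C\varepsilon$.

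Condition on the $\zeta_\gamma$ with $\gamma\notin\{0,\dots,n\}^d$. A polynomial of degree at most $n$ in each variable that is bounded by $1$ on $[0,1]^d$ has coefficients at most $C^{n+1}$. So the ball confines each remaining $\zeta_\gamma$ to an interval of length $C^{n+1}\varepsilon$. This is at most $\varepsilon^{1/2}$ when $n=\lfloor c_1m\rfloor$ and $c_1>0$ is small. The ball therefore has probability at most $\exp(-c_2m^k)$, with $c_2>0$.

For small $c>0$, the $\zeta$ admitting an approximation with $N^2(N+m)<cm^k$ thus lie in an event of probability at most $\exp(-c_2m^k/2)$. By the Borel–Cantelli lemma, almost every $\zeta$ avoids these events for all large $m$. General $\varepsilon$ follows by taking $m=\lfloor\log(1/\varepsilon)\rfloor$ and decreasing $c$. ∎

## 5. Symmetric duality

Let $f_i(x,y)$ and $g_i(x,y)$ be bilinear functions, with $g_i>0$ on a product $\Delta_N\times\Delta_{N'}$. Consider the following pair.

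**Primal (MFP):** Minimize $l=(l_1,\dots,l_k)$ subject to
$$l_i=\frac{f_i(x,y)}{g_i(x,y)},\qquad \sum_{i=1}^k\nabla_y(f_i-l_ig_i)(x,y)\le0,\qquad (x,y)\in\Delta_N\times\Delta_{N'}.$$

**Dual (MFD):** Maximize $L=(L_1,\dots,L_k)$ subject to
$$L_i=\frac{f_i(u,v)}{g_i(u,v)},\qquad \sum_{i=1}^k\nabla_x(f_i-L_ig_i)(u,v)\ge0,\qquad (u,v)\in\Delta_N\times\Delta_{N'}.$$

The gradients are taken with $l$ and $L$ held fixed. These are the programs of [16] with bilinear data, equal weights and no support terms, restricted to simplices. The second-order terms vanish, and the complementarity constraints hold automatically. Interchanging the two arguments and negating the $f_i$ interchanges the programs, so the dual of the dual is the primal.

**Theorem 5.1. (Weak Duality)** *If $(x,y,l)$ is feasible for (MFP) and $(u,v,L)$ is feasible for (MFD), then*
$$\sum_i(l_i-L_i)\,g_i(x,v)\ge0.\tag{9}$$
*Hence $l\le L$ implies $l=L$, and a point feasible for both programs is properly efficient for both.*

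**Proof.** Multiply the primal gradient constraint by $v$ and the dual one by $x$. Bilinearity gives
$$\sum_i(f_i-l_ig_i)(x,v)\le0\le\sum_i(f_i-L_ig_i)(x,v),$$
which is (9). The $g_i$ lie between positive constants $b$ and $b'$. So if $l_i<L_i$, then some $j$ satisfies
$$l_j-L_j\ge\frac{b}{(k-1)b'}(L_i-l_i).$$
This gives the remaining assertions. ∎

Call the value of a point feasible for both programs a *common value*.

**Theorem 5.2. (Strong and Converse Duality)** *Let $F(Z)$ be a nonempty compact subanalytic subset of $\Omega=[-R,R]^k$. For every $\varepsilon\in(0,1/2)$ there is a pair (MFP), (MFD) with at most $C\log^{2k-2}(1/\varepsilon)$ variables, where $C$ depends only on $F(Z)$ and $R$, having the following properties.*

*(i) In $\Omega$, the efficient values of (MFP), the efficient values of (MFD) and the common values coincide.*

*(ii) Every point of $\Omega$ on the boundary of $F(Z)+\mathbb R^k_+$ is within $\varepsilon$ of a common value. This includes every weakly efficient value of (P). Conversely, every common value in $\Omega$ is within $\varepsilon$ of that boundary.*

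*(iii) If $L\in\Omega$ is a feasible value of (MFD), then no $z\in Z$ satisfies $F(z)<L-\varepsilon e$.*

**Proof.** Take the matrices of Theorem 4.2 for $\varphi_F$, and put $V(l)=\operatorname{val}(A-\sum l_iB_i)$. Let $N'=kN$, index $y$ by pairs $(r,j)$, and write $\bar y_r=\sum_jy_{rj}$. For a constant $\Lambda>0$, define
$$g_i(x,y)=\bar y^TB_ix,\qquad f_i(x,y)=\frac1k\,\bar y^TAx+\Lambda\,(e^Tx)\Big(\sum_ry_{ri}-\frac1k\,e^Ty\Big).$$
Then $\sum f_i=\bar y^TAx$, and the two gradient constraints read
$$\Big(A-\sum l_iB_i\Big)x\le0,\qquad \bar v^T\Big(A-\sum L_iB_i\Big)\ge0.$$
Primal values therefore satisfy $V\le0$, and dual values satisfy $V\ge0$.

The set $S=\{l+V(l)e:l\in\Omega\}$ is bounded, and $V=0$ on it. For $l\in S$, take a saddle point $(x,\bar y)$ of $A-\sum l_iB_i$ and put
$$\theta_i=l_i\,\bar y^TB_ix-\tfrac1k\,\bar y^TAx.$$
These numbers sum to zero and are bounded uniformly on $S$. Choose $\Lambda$ so that $|\theta_i|\le\Lambda/k$ always. Then $y_{rj}=\bar y_r(1/k+\theta_j/\Lambda)$ defines a probability vector with $f_i(x,y)=l_ig_i(x,y)$ for every $i$. Thus every point of $S$ is a common value.

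If $l\in\Omega$ is efficient for (MFP), then $l+V(l)e\le l$ is a common value, so it equals $l$. The same argument applies to (MFD). Together with Theorem 5.1, this proves (i).

For (ii), if $l\in\Omega$ and $\varphi_F(l)=0$, then $|V(l)|\le\varepsilon$ by (4), and $l+V(l)e\in S$. If $l\in\Omega$ is a common value, then $|\varphi_F(l)|\le\varepsilon$, and $l+\varphi_F(l)e$ lies on the boundary.

In (iii), $V(L)\ge0$ gives $\varphi_F(L-\varepsilon e)\ge0$, which is the assertion. ∎

**Remark.** The proof uses compactness, so it gives neither an effective value of $C$ nor a running time for finding the pair. Once the matrices are known, a single linear program of polylogarithmic size evaluates $\varphi_F$ to within $\varepsilon$ at any point of $\Omega$. The gap between the exponents in Theorems 4.2 and 4.3 remains open.

**Some Special Cases:**

(i) Let $Z$ be nonempty, compact and semianalytic. Let $a_i,b_i$ be analytic near $Z$, and let $C_i,E_i$ be nonempty compact convex subanalytic sets with support functions $S(\cdot\,|\,C_i)$ and $S(\cdot\,|\,E_i)$. Theorem 5.2 applies to
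$$F_i(z)=\frac{a_i(z)+S(z\,|\,C_i)}{b_i(z)-S(z\,|\,E_i)}$$
whenever the denominators are positive on $Z$. This includes the terms $(z^TQz)^{1/2}$, with $Q$ positive semidefinite, considered in [16]. No generalized convexity is required of $a_i$ or $b_i$.

(ii) Theorem 5.2 applies to polynomial programs with nonempty compact feasible sets, including those with bounded integer variables. For two objectives, the error is $O(\exp(-c\sqrt N))$, with constants depending on the program and the cube.

(iii) Let $\Psi:\mathbb R^k\to\mathbb R^k$ be subanalytic and order preserving, with $\Psi(w+re)=\Psi(w)+re$. Examples are the Shapley operators of the separable subanalytic stochastic games of Bolte, Gaubert and Vigeral [4]. Apply Theorem 4.2 to each function $l\mapsto\Psi_j(-l)$, and read the entries of the $B_i$ as transition probabilities. On any fixed bounded set, $\Psi$ is then within $\varepsilon$ of the Shapley operator of a finite stochastic game on the same $k$ states, with $O(\log^{2k-2}(1/\varepsilon))$ actions for each player.
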